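# Singular points of the implicit Euler scheme for the Navier–Stokes equation: the sharp Besov threshold −2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares method analyzed by Lemoine and Münch for the implicit Euler scheme requires the linearized Navier–Stokes operator to be invertible. They prove this for velocities that are small in $H^1_0$, and they ask for a weaker condition. We determine how far the condition can be relaxed among the Besov spaces $B^{-s}_{p,q}$, $s>0$, on every bounded Lipschitz domain of $\mathbb R^d$, $d=2,3$. For a divergence-free velocity in $H^1_0$, smallness in $B^{-s}_{p,q}$ implies invertibility if and only if $s\le 1-d/p$ and either $s<2/3$, or $s=2/3$ and $q\le 3$. In that case we compute the distance from zero to the singular points, up to constants independent of the viscosity and the time step. In every other case, smooth compactly supported singular points accumulate at zero, whatever the viscosity and the time step. The exponent $2/3$ is not given by scaling: it comes from an interaction of three waves.

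**Mathematics Subject Classification** 35Q30 · 35B27 · 49M15 · 65J15

## 1 Introduction–motivation

Let $d\in\{2,3\}$ and fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ containing the origin. For an open set $\mathcal O$, we write $\mathcal V(\mathcal O)$ for the smooth divergence-free fields with compact support in $\mathcal O$, and $V(\mathcal O)$ for their closure in $H^1$. We set $\mathcal V=\mathcal V(\Omega)$ and $V=V(\Omega)$. Such fields are extended by zero, and $B^\sigma_{p,q}$ is the inhomogeneous Besov space of $\mathbb R^d$. We put $u\odot v=u\otimes v+v\otimes u$, and we take the divergence of a matrix row by row.

One step of the implicit Euler scheme, with viscosity $\nu>0$ and time step $\delta t=1/\alpha$, consists in finding $y\in V$ such that

$$
\mathcal F(y):=\alpha y-\nu\Delta y+(y\cdot\nabla)y-f-\alpha g=0\quad\text{in }V'. \tag{1}
$$

Here $g\in L^2(\Omega)^d$ is the previous velocity and $f\in H^{-1}(\Omega)^d$ is the force. We also allow $\alpha=0$, which is the steady problem.

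Following Bristeau et al. [3], Lemoine and Münch [14] minimize $E(y)=\frac12\|\mathcal F(y)\|_{V'}^2$, where $V$ carries the norm $(\alpha\|y\|_2^2+\nu\|\nabla y\|_2^2)^{1/2}$. Their minimizing sequence is the damped Newton sequence

$$
y_{k+1}=y_k-\lambda_kY_k,\qquad D\mathcal F(y_k)Y_k=\mathcal F(y_k),\qquad \lambda_k\in\operatorname*{argmin}_{0\le\lambda\le\bar\lambda}E(y_k-\lambda Y_k), \tag{2}
$$

with $\bar\lambda\ge1$. It is defined as long as the iterates avoid the set $\mathcal S$ of *singular points*, at which $D\mathcal F(y):V\to V'$ is not an isomorphism. Nonsingularity is also the standing hypothesis of the finite element theory in [11]. By the Fredholm alternative, $y\in\mathcal S$ if and only if some nonzero $\phi\in V$ satisfies

$$
\int\alpha\,\phi\cdot z+\nu\nabla\phi:\nabla z=\int(y\odot\phi):\nabla z\qquad\forall z\in V. \tag{3}
$$

In [14], singular points are excluded by the condition $\tau_d(y)<1$. Up to constants, it reads $\|\nabla y\|_2<(\alpha\nu)^{1/2}$ for $d=2$ and $\|\nabla y\|_2<(\alpha\nu^3)^{1/4}$ for $d=3$. Finding a weaker condition is listed as an open question in [14, Section 2.3].

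Our objective is to find how weak the norm in such a condition can be. For $s>0$ and $1\le p,q\le\infty$, we study

$$
\rho_{s,p,q}(\alpha,\nu):=\inf\big\{\|y\|_{B^{-s}_{p,q}}:\ y\in\mathcal S\big\}.
$$

We call $(s,p,q)$ *admissible* if

$$
s\le1-\frac dp\qquad\text{and}\qquad\Big(s<\frac23,\quad\text{or}\quad s=\frac23\ \text{ and }\ q\le3\Big).
$$

Theorems 1 and 2 below show that, for all $\alpha\ge0$ and $\nu>0$,

$$
\rho_{s,p,q}(\alpha,\nu)\simeq\nu\Big(1+\frac\alpha\nu\Big)^{\frac12(1-s-\frac dp)}\ \text{ if }(s,p,q)\text{ is admissible},\qquad \rho_{s,p,q}(\alpha,\nu)=0\ \text{ otherwise}. \tag{4}
$$

The constants depend only on $\Omega,s,p,q$. The condition $s\le1-d/p$ is the one suggested by scaling. For $p>3d$ it is not the decisive one: smallness in $B^{-2/3}_{\infty,3}$ excludes singular points, while smallness in the subcritical Hölder space $B^{-2/3}_{\infty,\infty}$ does not. In the critical spaces $B^{d/p-1}_{p,q}$, $p>d$, smallness suffices exactly when $p<3d$, or $p=3d$ and $q\le3$.

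Let us place (4) among earlier results. The small-data theory of the steady equations is set in spaces of functions, such as the critical spaces of Phan and Phuc [17] and of Kaneko, Kozono and Shimizu [13]. For the linearized operator on $\mathbb R^d$, $d\ge3$, paraproduct estimates reach $\dot B^{d/p-1}_{p,q}$ with $p<2d$, that is, $s<1/2$; see [9, Lemma 2.1].

On the negative side, Yudovich [22] found multiple steady solutions in special domains. Discontinuity of the solution map in critical Besov spaces is studied in [15] and the references there. Recently, Fujii [9] and Cheskidov and Hou [5] proved non-uniqueness in Besov spaces of negative order, by constructing unforced steady solutions that do not belong to $H^1$. For solutions in $V$, which are the ones relevant to (1), Corollary 2 shows that uniqueness of small solutions persists down to the order $-2/3$ and stops there. We know of no earlier sufficient condition with $s>1/2$, and of no earlier singular points that are arbitrarily small in a subcritical norm.

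The proofs borrow from several sources.

- The lower bound uses a paracontrolled ansatz in the sense of Gubinelli, Imkeller and Perkowski [12]. For scalar equations, this kind of method handles drifts of order $-s>-2/3$ when a quadratic expression in the drift is supplied as additional data [4, 6]. Here the corresponding expression is a divergence, and no additional data are needed.
- The examples use the anisotropic kinetic alpha effect of Frisch, She and Sulem [8]; see also [7]. It is known in that literature that the effect vanishes at lowest order for time-independent flows. We use the next order.
- The two-scale expansion with smoothing and flux correctors is standard in homogenization [19]. Spreading an interaction over many separated frequencies goes back to Bourgain and Pavlović [2].

Section 2 proves the lower bound in (4). Section 3 constructs the singular points. Section 4 draws the consequences for the time step, for uniqueness and for the sequence (2).

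## 2 Analysis of the linearized operator at a rough velocity

### 2.1 Technical preliminary results

**Rescaling.** Set

$$
\kappa=(1+\alpha/\nu)^{1/2},\qquad\mathcal O=\kappa\Omega,\qquad\mu=1-\kappa^{-2},\qquad a(u,z)=\int\mu\,u\cdot z+\nabla u:\nabla z .
$$

By Poincaré's inequality, $a(u,u)\simeq\|u\|_{H^1}^2$ on $V(\mathcal O)$, uniformly in $\kappa\ge1$. Write $y(x)=\nu\kappa\,\tilde y(\kappa x)$. For $s>0$, the usual dilation estimate gives

$$
\|\tilde y\|_{B^{-s}_{p,q}}\le C\nu^{-1}\kappa^{s+d/p-1}\|y\|_{B^{-s}_{p,q}}. \tag{5}
$$

After dropping the tilde, (3) becomes

$$
a(\phi,z)=\int(y\odot\phi):\nabla z\qquad\forall z\in V(\mathcal O). \tag{6}
$$

**Besov spaces.** Let $(\Delta_j)_{j\ge0}$ be a Littlewood–Paley decomposition. The block $\Delta_0$ has spectrum in $\{|\xi|\le2\}$, and $\Delta_j$ has spectrum in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$ for $j\ge1$. We write $f_j=\Delta_jf$ and $S_j=\sum_{0\le k\le j}\Delta_k$. Besides Bernstein's inequalities and the embeddings they imply, we use the following facts [1, Chapter 2], [20].

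- **(B1)** If $F_j$ has spectrum in an annulus $|\xi|\simeq2^j$, then $\|\sum F_j\|_{B^\sigma_{a,t}}\le C\|(2^{j\sigma}\|F_j\|_a)_j\|_{\ell^t}$. For $\sigma>0$, spectrum in a ball $|\xi|\le C2^j$ is enough.
- **(B2)** $\|\Delta_k(UF)-U\Delta_kF\|_2\le C2^{-k}\|\nabla U\|_a\|F\|_b$ when $1/a+1/b=1/2$.
- **(B3)** $W^{1,a}\subset B^1_{a,2}$ for $1<a\le2$.
- **(B4)** Let $1\le a\le b<\infty$ and $\sigma>0$. Then $B^\sigma_{a,t}\subset L^b$ if $\sigma>d/a-d/b$, and also if $\sigma=d/a-d/b$ and $t\le b$.

**Exponents.** Until Theorem 1, we fix $p\in(2d,\infty]$ and put

$$
\beta=\max\Big(\frac dp,\frac13\Big),\quad\gamma=\beta+\frac13,\quad\sigma=2\beta-\frac23,\quad\frac1n=\frac12+\frac1p,\quad\frac1m=\frac12-\frac1p,\quad\frac1r=\frac12-\frac2p .
$$

Thus $2/3\le\gamma<5/6$. We distinguish two cases.

- **Case A:** $p<3d$. Then $\sigma>0$, and we set $q=\infty$, $X=B^\gamma_{2,\infty}$, $Y=B^{\gamma-1}_{2,\infty}$.
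- **Case B:** $p\ge3d$. Then $\sigma=0$, and we set $q=3$, $X=B^{2/3}_{2,3/2}+W^{1,n}$, $Y=L^n$.

By Bernstein's inequalities and (B3), in both cases

$$
H^1\subset B^\gamma_{2,q/2}\subset X\subset B^{1/3}_{m,q}. \tag{7}
$$

In this section, the constants hidden in $\lesssim$ depend only on $\Omega$ and $p$.

**Lemma 1.** *Let $\Gamma_j=\{x\in\mathbb R^d:\operatorname{dist}(x,\mathbb R^d\setminus\mathcal O)\le2^{-j}\}$. If $1\le t<\infty$ and $F\in L^t$ vanishes outside $\mathcal O$, then*

$$
\|F\|_{L^t(\Gamma_j)}\lesssim\sum_k\min(1,2^{k-j})\|\Delta_kF\|_t .
$$

*Proof.* Since $\Omega$ is bounded and Lipschitz, the complement of $\mathcal O$ fills a fixed proportion of every ball $B(x,2^{1-j})$ with $x\in\Gamma_j$. This proportion does not depend on $\kappa$. Hence $|F(x)|$ is bounded by a constant times the mean of $|F(x)-F(x+h)|$ over $|h|\le2^{1-j}$. We conclude with Minkowski's inequality and the bound $\|F-F(\cdot+h)\|_t\lesssim\sum_k\min(1,2^k|h|)\|\Delta_kF\|_t$. ∎

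We need two results on the Stokes operator $A$ of a bounded Lipschitz domain.

- **(S1)** For $1/2<\theta<3/2$, the space $D(A^{\theta/2})$ is the closure of $\mathcal V$ in $H^\theta(\mathbb R^d)^d$, with equivalent norms. See [16, Theorem 5.1], and [10, Theorem 1.3] for $d=2$.
- **(S2)** For $|1/t-1/2|<1/(2d)$, the operator $A$ is invertible and sectorial on the solenoidal $L^t$ fields. The domain of $A^{1/2}$ there is the closure of $\mathcal V$ in $W^{1,t}$, and $\|A^{1/2}z\|_t\simeq\|\nabla z\|_t$. See [18] and [21, Theorem 1.1] for $d=3$, and [10, Theorems 1.1 and 1.3] for $d=2$.

**Lemma 2.** *Let $u\in V(\mathcal O)$, $F\in B^{\gamma-2}_{2,q/2}$ and $\Sigma\in Y$ satisfy $a(u,z)=\langle F,z\rangle+\langle\Sigma,\nabla z\rangle$ for all $z\in\mathcal V(\mathcal O)$. Then*

$$
\|u\|_X\lesssim\|F\|_{B^{\gamma-2}_{2,q/2}}+\|\Sigma\|_Y .
$$

*Proof.* Let $A$ be the Stokes operator of $\mathcal O$ and $\Lambda=(\mu+A)^{1/2}$. The inequality $\|z\|_{\dot H^\theta}\le C\|A^{\theta/2}z\|_2$ given by (S1) is invariant under dilation, and $\Lambda\gtrsim1$. Therefore $\|z\|_{H^\theta}\le C\|\Lambda^\theta z\|_2$ for $1/2<\theta<3/2$, uniformly in $\kappa$.

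Using this for $\theta$ and, by duality, for $2-\theta$, we see that $\Lambda^{-2}$ maps $H^{\theta-2}(\mathbb R^d)^d$ boundedly into $H^\theta(\mathbb R^d)^d$. By real interpolation, $u'=\Lambda^{-2}F$ satisfies $\|u'\|_{B^\gamma_{2,q/2}}\lesssim\|F\|_{B^{\gamma-2}_{2,q/2}}$. In Case A we first include $-\operatorname{div}\Sigma$ in $F$, and we set $u''=0$.

In Case B, (S2) applies to the conjugate exponents $n$ and $m$, with dilation-invariant constants. The functional $z\mapsto\langle\Sigma,\nabla A^{-1/2}z\rangle$ is thus represented by a solenoidal field $F''$ with $\|F''\|_n\lesssim\|\Sigma\|_n$. The field $u''=A^{1/2}(\mu+A)^{-1}F''$ satisfies $a(u'',z)=\langle\Sigma,\nabla z\rangle$ on $\mathcal V(\mathcal O)$. Sectoriality gives $\|\nabla u''\|_n+\sqrt\mu\,\|u''\|_n\lesssim\|\Sigma\|_n$. Together with $\kappa^{-1}\|u''\|_n\lesssim\|\nabla u''\|_n$, this bounds $u''$ in $W^{1,n}$.

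Finally, take $\theta\in(1/2,2/3)$. The field $u-u'-u''$ belongs to $D(\Lambda^\theta)$ and is $a$-orthogonal to $\mathcal V(\mathcal O)$, which is dense in $D(\Lambda^{2-\theta})$. Hence $u=u'+u''$. ∎

**Lemma 3.** *(i) If $R_j$ has spectrum in a ball $|\xi|\lesssim2^j$, then $\|\sum R_j\|_Y\lesssim\|(2^{j\sigma}\|R_j\|_n)_j\|_{\ell^{q/3}}$.*

*(ii) The resonant product $\Pi(y,v)=\sum_{|j-k|\le2}y_j\odot v_k$ satisfies $\|\Pi(y,v)\|_Y\lesssim\|y\|_{B^{\beta-1}_{p,q}}\|v\|_X$.*

*Proof.* (i) In Case B this is the triangle inequality. In Case A we use (B1) and $B^\sigma_{n,\infty}\subset B^{\sigma-\beta}_{2,\infty}=Y$.

(ii) Since $\sigma=\beta-1+\gamma$, Hölder's inequality gives

$$
2^{j\sigma}\|y_j\odot v_k\|_n\lesssim\big(2^{j(\beta-1)}\|y_j\|_p\big)\big(2^{k\gamma}\|v_k\|_2\big).
$$

For $v\in B^\gamma_{2,q/2}$ we conclude by (i).

It remains to treat $v\in W^{1,n}$ in Case B. Let $1/n_1=1/n+1/p<1$. Then

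$$
2^{j/3}\|y_j\odot v_k\|_{n_1}\lesssim\big(2^{-2j/3}\|y_j\|_p\big)\big(2^k\|v_k\|_n\big).
$$

By (B3), the right-hand side is the product of an $\ell^3$ sequence and an $\ell^2$ sequence. So (B1) bounds $\Pi(y,v)$ in $B^{1/3}_{n_1,6/5}$. This space embeds in $L^n$ by (B4), because $d/p\le1/3$ and $n\ge3/2$. ∎

### 2.2 A lower bound for the norm of singular points

Let $y,\phi\in V(\mathcal O)$ satisfy (6). Set

$$
\varepsilon=\|y\|_{B^{\beta-1}_{p,q}},\qquad M=\|\phi\|_{B^{1/3}_{m,q}} .
$$

We assume $\varepsilon\le1$, and $M$ is finite by (7). We introduce the slowly varying sequences

$$
\varepsilon_j=\sum_k2^{-|j-k|/10}\,2^{k(\beta-1)}\|y_k\|_p,\qquad M_j=\sum_k2^{-|j-k|/10}\,2^{k/3}\|\phi_k\|_m,\qquad h_j=2^{-j\gamma}\varepsilon_jM_j .
$$

They satisfy $\|(\varepsilon_j)\|_{\ell^q}\lesssim\varepsilon$, $\|(M_j)\|_{\ell^q}\lesssim M$ and $\|(2^{j\gamma}h_j)\|_{\ell^{q/2}}\lesssim\varepsilon M$.

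Put $U_j=S_{j-3}\phi$, so that $U_j=0$ for $j\le2$. Put $Z_0=0$ and $Z_j=\Delta^{-1}y_j$ for $j\ge1$. All these fields are divergence-free. Summing geometric series, we get

$$
\|y_j\|_p+\|S_jy\|_p+2^{2j}\|Z_j\|_p\lesssim2^{j(1-\beta)}\varepsilon_j,\qquad
\|\phi_j\|_m+\|\phi-U_j\|_m+2^{-j}\|U_j\|_{W^{1,m}}\lesssim2^{-j/3}M_j . \tag{8}
$$

Each further derivative of $Z_j$ or $U_j$ costs a factor $2^j$. We also have

$$
\|U_j\|_r\lesssim2^{j(\beta-1/3)}M. \tag{9}
$$

In Case A this follows from Bernstein's inequality. In Case B it follows from the embedding $B^{1/3}_{m,3}\subset L^r$. Indeed, (B4) applies directly for $p>3d$, and for $p=3d$ we have $r\in\{6,18/5\}$, so that $r\ge3$.

The rough part of $\phi$ is captured by the fields

$$
\psi_j=U_j\cdot\nabla Z_j-Z_j\cdot\nabla U_j=\operatorname{div}\Xi_j,\qquad\Xi_j=Z_j\otimes U_j-U_j\otimes Z_j .
$$

They have spectrum in $\{2^{j-2}\le|\xi|\le2^{j+2}\}$. To restore the boundary condition, choose smooth functions $\eta_j$ supported in $\Gamma_j$, equal to $1$ on $\Gamma_{j+1}$, with $|\nabla^k\eta_j|\le C_k2^{jk}$. Set $b_j=\operatorname{div}(\eta_j\Xi_j)$. Since $\Xi_j$ is skew-symmetric, $\psi_j-b_j\in\mathcal V(\mathcal O)$. We write $\psi=\sum\psi_j$ and $b=\sum b_j$. The fields $\psi_j$ and $b_j$ are not the Littlewood–Paley blocks of these sums.

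**Lemma 4.** *Both series converge in $H^1$, and $\psi-b\in V(\mathcal O)$. Moreover,*

$$
\|\psi\|_{B^{1/3}_{m,q}}+\|b\|_{B^\gamma_{2,q/2}}\lesssim\varepsilon M,
$$

*and there is $F_b$ with $\|F_b\|_{B^{\gamma-2}_{2,q/2}}\lesssim\varepsilon M$ such that $a(b,z)=\langle F_b,z\rangle$ for all $z\in\mathcal V(\mathcal O)$.*

*Proof.* The convergence follows from

$$
\|\psi_j\|_{H^1}+\|b_j\|_{H^1}\lesssim\|y_j\|_4\|\phi\|_4\lesssim2^{-j/4}\|y\|_{H^1}\|\phi\|_4 .
$$

By (8) and (9), $\|\psi_j\|_m\lesssim2^j\|Z_j\|_p\|U_j\|_r\lesssim2^{-j/3}\varepsilon_jM$. Then (B1) gives the bound on $\psi$.

Lemma 1 applied to $\phi$, together with (8), gives $\|U_j\|_{L^m(\Gamma_j)}\lesssim2^{-j/3}M_j$. Leibniz's rule then yields

$$
\|b_j\|_2+2^{-j}\|\nabla b_j\|_2\lesssim h_j .
$$

Thus $\|\Delta_kb\|_2\lesssim\sum_j\min(1,2^{j-k})h_j$. Since $0<\gamma<1$, Young's inequality for sequences gives the bound on $b$.

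Let $z\in\mathcal V(\mathcal O)$. The field $b_j$ is supported in $\Gamma_j$, so Lemma 1 applied to $\nabla z$ gives

$$
\Big|\int\nabla b:\nabla z\Big|\lesssim\sum_{j,k}\big(2^{j\gamma}h_j\big)\;2^{(j-k)(1-\gamma)}\min(1,2^{k-j})\;\big(2^{k(2-\gamma)}\|z_k\|_2\big).
$$

The middle factor is summable in $j-k$. Adding $|\int b\cdot z|\le\|b\|_2\|z\|_2$, we obtain $|a(b,z)|\lesssim\varepsilon M\|z\|_{B^{2-\gamma}_{2,t}}$, where $t\in\{1,3\}$ is conjugate to $q/2$. The Hahn–Banach theorem provides $F_b$. ∎

The regularities of $y$ and $\psi$ add up to $\beta-2/3<0$, so no general product rule bounds $\Pi(y,\psi)$. The next lemma supplies the missing cancellation. It relies on the symmetry of $\odot$.

**Lemma 5.** *We have $\Pi(y,\psi)=\sum_{i=1}^d\partial_iP_i+R$, with $\|P_i\|_{B^\gamma_{2,q/2}}+\|R\|_Y\lesssim\varepsilon^2M$.*

*Proof.* We write $O(h_k)$ for a term whose $L^2$ norm is $\lesssim h_k$. By (8), $\psi_j=\phi\cdot\nabla Z_j+O(h_j)$ for all $j\ge0$. Splitting $\phi=U_k+(\phi-U_k)$ and using (B2) and (8), we also get

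$$
\|\Delta_k(\phi F)-\phi\,\Delta_kF\|_2\lesssim2^{-k/3}M_k\|F\|_p .
$$

Since $\Delta_k\psi=\sum_{|j-k|\le2}\Delta_k\psi_j$, and $\sum_j\Delta_kZ_j=Z_k$ for $k\ge2$, it follows that

$$
\Delta_k\psi=\phi\cdot\nabla Z_k+O(h_k). \tag{10}
$$

For $k\le2$, both $\Delta_k\psi$ and $\phi\cdot\nabla Z_k$ are themselves $O(h_k)$, because $\|\phi\|_m\lesssim M_0$. So (10) holds for every $k$.

Let $|j-k|\le2$. We sum over the repeated space indices $i,l,l'$, and define

$$
Q^{jk}_{il}=\partial_iZ_j\odot\partial_lZ_k+\partial_iZ_k\odot\partial_lZ_j-\delta_{il}\,\partial_{l'}Z_j\odot\partial_{l'}Z_k .
$$

Differentiating, we find

$$
\partial_iQ^{jk}_{il}=\Delta Z_j\odot\partial_lZ_k+\Delta Z_k\odot\partial_lZ_j . \tag{11}
$$

By (8), $\|Q^{jk}\|_{p/2}+2^{-j}\|\nabla Q^{jk}\|_{p/2}\lesssim2^{-2j\beta}\varepsilon_j^2$. With superscripts $l$ denoting components, set

$$
R^{jk}=y_j\odot\Delta_k\psi+y_k\odot\Delta_j\psi-\partial_i\big(U_j^lQ^{jk}_{il}\big).
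$$

Both $R^{jk}$ and $U_j^lQ_{il}^{jk}$ have spectrum in a ball $|\xi|\lesssim2^j$. If $j,k\ge1$, then (10) and (11) give

$$
R^{jk}=(\phi-U_j)^l\,\partial_iQ^{jk}_{il}-\partial_iU_j^l\,Q^{jk}_{il}+y_j\odot O(h_k)+y_k\odot O(h_j).
$$

If $\min(j,k)=0$, the same formula holds, since then $Q^{jk}=0$ and $j,k\le2$. Hölder's inequality, (8) and (9) now give

$$
\|R^{jk}\|_n\lesssim2^{-j\sigma}\varepsilon_j^2M_j,\qquad\|U_j^lQ_{il}^{jk}\|_2\lesssim2^{-j\gamma}\varepsilon_j^2M .
$$

We take $P_i=\frac12\sum_{|j-k|\le2}U_j^lQ^{jk}_{il}$ and $R=\frac12\sum_{|j-k|\le2}R^{jk}$. The bounds follow from (B1) and Lemma 3(i). ∎

**Proposition 1.** *There is $\varepsilon_*=\varepsilon_*(\Omega,p)>0$ such that, for every $\kappa\ge1$, the inequality $\varepsilon\le\varepsilon_*$ implies $\phi=0$.*

*Proof.* Let $v=\phi-\psi$ and $u=v+b$. By Lemma 4, $u\in V(\mathcal O)$. We use Bony's decomposition

$$
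y\odot\phi=\sum_j\big(y_j\odot U_j+S_{j-3}y\odot\phi_j\big)+\Pi(y,\psi)+\Pi(y,v),
$$

whose series converge in $L^2$ because all the fields belong to $H^1$. Inserting it in (6), we get, for $z\in\mathcal V(\mathcal O)$,

$$
a(u,z)=\Big\langle\sum_jF^j+F_b-\operatorname{div}\partial_iP_i,\ z\Big\rangle+\big\langle R+\Pi(y,v),\nabla z\big\rangle ,
$$

where

$$
F^j=\Delta\psi_j-\mu\psi_j-\operatorname{div}(y_j\odot U_j)-\operatorname{div}(S_{j-3}y\odot\phi_j).
$$

In $\Delta\psi_j-\operatorname{div}(y_j\odot U_j)$ the two terms $U_j\cdot\nabla y_j$ cancel, and every remaining term contains a derivative of $U_j$. Hence (8) gives $\|F^j\|_2\lesssim2^{2j}h_j$. The spectrum of $F^j$ lies in an annulus, so $\|\sum F^j\|_{B^{\gamma-2}_{2,q/2}}\lesssim\varepsilon M$.

Lemmas 2 to 5 and (7) therefore give

$$
\|v\|_X\le\|u\|_X+\|b\|_X\lesssim\varepsilon M+\varepsilon\|v\|_X,\qquad M\lesssim\varepsilon M+\|v\|_X .
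$$

Both $M$ and $\|v\|_X$ are finite. For small $\varepsilon$ these inequalities force $M=0$. ∎

We now return to the original variables and to general exponents.

**Theorem 1.** *Let $s>0$ and let $(s,p,q)$ be admissible. There is $c=c(\Omega,s,p,q)>0$ such that, for all $\alpha\ge0$, $\nu>0$ and $y\in V$, the operator $D\mathcal F(y)$ is an isomorphism whenever*

$$
\|y\|_{B^{-s}_{p,q}}\le c\,\nu\,(1+\alpha/\nu)^{\frac12(1-s-d/p)} .
$$

*Proof.* If $p\ge3d$, then $B^{-s}_{p,q}\subset B^{-2/3}_{p,3}$, which is the space of Case B. If $p<3d$, choose $\tilde p$ with $\max(p,2d)<\tilde p<3d$. Then $B^{-s}_{p,q}\subset B^{d/p-1}_{p,\infty}\subset B^{d/\tilde p-1}_{\tilde p,\infty}$, which is the space of Case A. We conclude with (5) and Proposition 1. ∎

## 3 Construction of small singular points

We first show that a rapidly oscillating velocity can act on a slowly varying field $u$ like a stress $T(x)u$, for a large class of tensors $T$. We then find a tensor in this class for which the limit operator has a kernel, and show that the kernel survives the approximation.

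In this section $B=B(0,2)$, $\mathcal X=H^1(B)^d$, and $\mathrm{Sym}$ is the space of symmetric $d\times d$ matrices. We denote by $\mathbb P$ the Leray projection, for periodic fields or on $\mathbb R^d$. From Section 2 we keep only the rescaling and the blocks $\Delta_j$.

### 3.1 The mean stress of three waves

Let $(\mathsf e_1,\mathsf e_2)$ be an orthonormal pair in $\mathbb R^d$, and let $\mathsf P$ be the orthogonal projection on its span. Put $U_i=U\cdot\mathsf e_i$ and $U^\perp=U_1\mathsf e_2-U_2\mathsf e_1$. For $h\in\{1,2\}$ and real amplitudes $\theta_1,\theta_2,\theta_3$, set

$$
k_1=\mathsf e_1+h\mathsf e_2,\quad k_2=-\mathsf e_1+h\mathsf e_2,\quad k_3=-2h\mathsf e_2,\qquad W(\xi)=2\sum_{a=1}^3\theta_ak_a^\perp\cos(k_a\cdot\xi).
$$

For $U\in\mathbb R^d$, define trigonometric polynomials in $\xi$ by

$$
\chi_0=U,\qquad\chi_{i+1}=\Delta_\xi^{-1}\mathbb P\operatorname{div}_\xi(W\odot\chi_i). \tag{12}
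$$

An overline denotes the mean value in $\xi$.

**Lemma 6.** *We have $\overline{W\odot\chi_0}=\overline{W\odot\chi_1}=0$ and $\overline{W\odot\chi_2}=\theta_1\theta_2\theta_3\,\mathsf TU$, where*

$$
\mathsf TU=-\frac{8h(3h^2-1)}{(1+h^2)^3}\Big(2U_1\mathsf P+(h^2-1)\,\mathsf e_1\odot\mathsf PU\Big). \tag{13}
$$

*Proof.* Put $m_a=U\cdot k_a/|k_a|^2$. Then

$$
\chi_1=\Delta^{-1}(U\cdot\nabla W)=2\sum_a\theta_am_ak_a^\perp\sin(k_a\cdot\xi),
$$

and the first two means vanish.

The only triples among the $\pm k_a$ with zero sum are $\pm(k_1,k_2,k_3)$. So the part of $W\odot\chi_1$ with frequency $\pm k_3$ is

$$
-2\theta_1\theta_2(m_1+m_2)\,k_1^\perp\odot k_2^\perp\,\sin(k_3\cdot\xi).
$$

We have $(k_1^\perp\odot k_2^\perp)k_3=2h(k_1-k_2)^\perp$. The projection of this vector orthogonally to $k_3$ is $2h(|k_2|^2-|k_1|^2)|k_3|^{-2}k_3^\perp$. These formulas are invariant under cyclic permutation of the indices. Hence

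$$
\mathsf TU=8h\sum_{\rm cyclic}(m_1+m_2)\frac{|k_2|^2-|k_1|^2}{|k_3|^4}\,k_3^\perp\otimes k_3^\perp .
$$

Since $|k_1|^2=|k_2|^2=1+h^2$ and $|k_3|^2=4h^2$, this equals

$$
\frac{8h(3h^2-1)}{(1+h^2)^2}\Big[(m_2-m_1)\big(h^2\mathsf e_1\otimes\mathsf e_1+\mathsf e_2\otimes\mathsf e_2\big)-h(m_1+m_2+2m_3)\,\mathsf e_1\odot\mathsf e_2\Big].
$$

Finally, $m_2-m_1=-2U_1/(1+h^2)$ and $h(m_1+m_2+2m_3)=(h^2-1)U_2/(1+h^2)$. This gives (13). ∎

We call the linear maps (13) *elementary tensors*. Let $\mathcal T\subset\mathcal L(\mathbb R^d,\mathrm{Sym})$ be the space spanned by all elementary tensors and by the maps $U\mapsto(\zeta\cdot U)I$, $\zeta\in\mathbb R^d$. The latter only modify the pressure.

**Lemma 7.** *For every $U\ne0$, the map $T\mapsto TU$ sends $\mathcal T$ onto $\mathrm{Sym}$. It has a right inverse which is continuous in $U$ and has norm at most $C/|U|$.*

*Proof.* If $d=2$, the choice $h=2$ shows that $\mathcal T$ contains every map $U\mapsto\zeta\odot U$. The matrices $U\odot U$, $U^\perp\odot U$ and $I$ span $\mathrm{Sym}$.

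If $d=3$, the choice $h=1$ shows that $\mathcal T$ contains $U\mapsto(\zeta\cdot U)\,e\otimes e$ whenever $\zeta\perp e$. The case $\zeta=e$ follows by writing $e\otimes e=I-e'\otimes e'-e''\otimes e''$ in an orthonormal basis. Thus $\mathcal T=\mathcal L(\mathbb R^3,\mathrm{Sym})$.

The pseudo-inverse is continuous in $U\neq0$ and homogeneous of degree $-1$, which proves the last assertion. ∎

### 3.2 Oscillating velocities

For $\Sigma,\Sigma'\in L^2(B)^{d\times d}$, we write $\Sigma\sim\Sigma'$ if $\int_B(\Sigma-\Sigma'):\nabla z=0$ for every divergence-free $z\in\mathcal X$. Scalar functions times $I$ are equivalent to zero, and so are matrices with rows in $\mathcal V(B)$.

**Definition 1.** A field $w\in\mathcal V(B)$ *imitates* $T\in L^\infty(B;\mathcal T)$ *up to* $\epsilon$ if there are bounded linear operators $K:\mathcal X\to V(B)$ and $R:\mathcal X\to L^2(B)^{d\times d}$ such that, for all $u\in\mathcal X$,

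$$
w\odot(u+Ku)-\nabla Ku\sim Tu+Ru,\qquad\|Ku\|_2+\|Ru\|_2\le\epsilon\|u\|_{\mathcal X}. \tag{14}
$$

No smallness of $\nabla Ku$ is required.

**Lemma 8.** *Let $\mathsf T$ be an elementary tensor and $\theta_1,\theta_2,\theta_3\in C_c^\infty(B)$. For large $N$, the field*

$$
w_N=2N^{-1/3}\,\nabla^\perp\sum_{a=1}^3\theta_a(x)\sin(Nk_a\cdot x) \tag{15}
$$

*imitates $\theta_1\theta_2\theta_3\mathsf T$ up to $CN^{-1/3}$. If the $\theta_a$ are affine functions of a parameter in a compact subset of $\mathbb R^k$, then $C$ is uniform, and $w_N,K,R$ are polynomial in the parameter.*

*Proof.* Let $\delta=N^{-1/3}$. We write $O(\lambda)$ for a term that is linear in $u$ and has $L^2$ norm at most $C\lambda\|u\|_{\mathcal X}$. Let $U$ be a mollification of $u$ at scale $1/N$. On the supports of the $\theta_a$,

$$
u-U=O(N^{-1}),\qquad U,\ \nabla U=O(1),\qquad\nabla^2U=O(N).
$$

Define $W(x,\xi)$ and $\chi_i(x,\xi)$ by (12), with $\theta_a=\theta_a(x)$ and $U=U(x)$. By (12), we can write

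$$
W\odot\chi_i-\nabla_\xi\chi_{i+1}=\overline{W\odot\chi_i}+\pi_iI+H_i,
$$

where $\pi_i$ is scalar, $\overline{H_i}=0$ and $\operatorname{div}_\xi H_i=0$.

Let $F=\sum_{k\ne0}F_k(x)e^{ik\cdot\xi}$ be one of $\chi_1,\chi_2,\chi_3$, or a row of $H_0,H_1,H_2$. The sum is finite, $k\cdot F_k=0$, and $F_k$ is linear in $U(x)$ with coefficients in $C_c^\infty(B)$. The field

$$
[F]=\operatorname{div}\sum_{k\ne0}\frac{F_k\otimes k-k\otimes F_k}{iN|k|^2}\,e^{iNk\cdot x}
$$

is real and belongs to $\mathcal V(B)$. From now on, profiles are evaluated at $\xi=Nx$. Then

$$
[F]=F+O(N^{-1}),\qquad\nabla[F]=N\nabla_\xi F+O(1). \tag{16}
$$

We take $Ku=\sum_{i=1}^3\delta^i[\chi_i]$, so that $Ku=O(\delta)$. We have $\|w_N-N\delta W\|_\infty\le C\delta$ and $N\delta^4=\delta$. Using (16) and $u-U=O(N^{-1})$, we obtain

$$
w_N\odot(u+Ku)-\nabla Ku=\sum_{i=0}^2N\delta^{i+1}\big(W\odot\chi_i-\nabla_\xi\chi_{i+1}\big)+O(\delta).
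$$

The terms $\pi_iI$ are equivalent to zero. By (16), $N\delta^{i+1}H_i$ differs by $O(\delta)$ from a matrix with rows in $\mathcal V(B)$. By Lemma 6 and the identity $N\delta^3=1$, the mean values add up to

$$
\theta_1\theta_2\theta_3\mathsf TU=\theta_1\theta_2\theta_3\mathsf Tu+O(N^{-1}).
$$

This proves (14), with $Ru$ the sum of the remainders. All the expressions above are polynomial in the $\theta_a$ and their derivatives, which gives the last assertion. ∎

**Proposition 2.** *Let $D\subset\mathbb R^k$ be compact and let $t\mapsto T_t\in C_c^\infty(B;\mathcal T)$ be affine. For every $\epsilon>0$ and every integer $J\ge1$, there are fields $w_t\in\mathcal V(B)$ that imitate $T_t$ up to $\epsilon$ for all $t\in D$. The maps $t\mapsto w_t,K_t,R_t$ are polynomial, and*

$$
\|w_t\|_{B^{-2/3}_{\infty,q}}\le C\,J^{\frac1q-\frac13},\qquad1\le q\le\infty, \tag{17}
$$

*with $C$ independent of $t\in D$, $\epsilon$ and $J$.*

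*Proof.* We first show that imitations can be added. Suppose that $(w,K,R)$ imitates $T$ up to $\epsilon'$, and let $(w_N,K_N,R_N)$ be given by Lemma 8 for a tensor field $T'$. With $v=u+Ku$, set

$$
K'u=Ku+K_Nv,\qquad R'u=Ru+T'Ku+w\odot K_Nv+R_Nv .
$$

We add the relation (14) for $(w,u)$ to the relation (14) for $(w_N,v)$. This gives

$$
(w+w_N)\odot(u+K'u)-\nabla K'u\sim(T+T')u+R'u .
$$

The field $w$ and the operator $u\mapsto v$ do not depend on $N$. So for all large $N$, uniformly in $t$, the field $w+w_N$ imitates $T+T'$ up to $(2+\|T'\|_\infty)\epsilon'$. By induction, any finite sum of tensor fields as in Lemma 8 can be imitated to any accuracy by a sum of fields (15), whose frequencies are distinct powers of $2$.

Modulo multiples of $I$, we have $T_t=\sum_{l=1}^L\theta_{l,t}\mathsf T_l$, with $\mathsf T_l$ elementary and $\theta_{l,t}\in C_c^\infty(B)$ affine in $t$. Choose $\eta\in C_c^\infty(B)$ equal to $1$ on all their supports. We split each term into $J$ equal parts, and give each part the amplitudes $J^{-1/3}(\theta_{l,t},\eta,\eta)$.

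This produces $w_t$ as a sum of $JL$ fields (15), with distinct frequencies $2^{n_i}$. The $i$-th field is bounded by $CJ^{-1/3}2^{2n_i/3}$, and its stream function is bounded by $CJ^{-1/3}2^{-n_i/3}$. Therefore

$$
2^{-2j/3}\|\Delta_jw_t\|_\infty\le CJ^{-1/3}\sum_{i=1}^{JL}2^{-|j-n_i|/3}.
$$

Young's inequality for sequences gives (17). ∎

### 3.3 A limit operator with a stable kernel

For small $\ell>0$, let $\mathcal O_\ell=\ell^{-1}\mathcal O$ and $a_\ell(u,z)=\int\mu\ell^2u\cdot z+\nabla u:\nabla z$. For $\Sigma\in L^2(B)^{d\times d}$, let $G_\ell\Sigma\in V(\mathcal O_\ell)$ solve

$$
a_\ell(G_\ell\Sigma,z)=\int_B\Sigma:\nabla z\qquad\forall z\in V(\mathcal O_\ell).
$$

Let $G_0\Sigma=\Delta^{-1}\mathbb P\operatorname{div}\Sigma$ be the decaying solution of the corresponding Stokes problem on $\mathbb R^d$. It is the convolution of $\Sigma$ with a kernel homogeneous of degree $1-d$. By restriction to $B$, we also regard $G_\ell$ and $G_0$ as operators into $\mathcal X$.

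**Lemma 9.** *As $\ell\to0$, we have $\|G_\ell-G_0\|_{L^2(B)\to\mathcal X}\to0$, uniformly in $\kappa\ge1$.*

*Proof.* Let $B(0,r_0)\subset\Omega$, $L=r_0/\ell\ge8$, $\|\Sigma\|_2=1$ and $v=G_0\Sigma$. For $|x|\ge3$ we have $|v|+|x||\nabla v|\le C|x|^{1-d}$. We cut $v$ off in the annulus $L/2<|x|<L$ and correct the divergence there with Bogovskiĭ's operator. This gives $v_L\in V(B(0,L))$, equal to $v$ on $B$, with

$$
\|\nabla(v-v_L)\|_2\le CL^{-d/2}\le C\ell,\qquad\|v_L\|_2\le C|\log\ell|^{1/2}.
$$

The difference $e=G_\ell\Sigma-v_L\in V(\mathcal O_\ell)$ satisfies

$$
a_\ell(e,e)=\int\nabla(v-v_L):\nabla e-\mu\ell^2\int v_L\cdot e .
$$

Also $a_\ell(e,e)\ge c(\ell^2\|e\|_2^2+\|\nabla e\|_2^2)$, uniformly in $\kappa$. Hence $\ell\|e\|_2+\|\nabla e\|_2\le C\ell|\log\ell|^{1/2}$. Ladyzhenskaya's inequality gives $\|e\|_4\le C\ell^{d/4}|\log\ell|^{1/2}$. Thus $\|e\|_{\mathcal X}\to0$ uniformly. ∎

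The kernel of the limit operator is built from a flow that coincides, in the unit ball $B_1$, with a vortex of Hill's type.

**Lemma 10.** *There are $\phi_*\in\mathcal X$, nonzero almost everywhere in $B_1$, and $T_*\in L^\infty(B;\mathcal T)$, vanishing outside $B_1$, such that $\phi_*=G_0(T_*\phi_*)$.*

*Proof.* Let $\omega=(1-|x|^2)_+$ and $\phi_*=\mathbb P(\omega e_1)$. Since $\operatorname{div}(e_1\odot\nabla\omega)=e_1\Delta\omega+\nabla\partial_1\omega$, we have $\phi_*=G_0(e_1\odot\nabla\omega)$.

In $B_1$, the Newtonian potential of $\omega$ is $\frac{|x|^2}{2d}-\frac{|x|^4}{4(d+2)}$ plus a constant. Writing $x=(x_1,x')$, we find that in $B_1$

$$
(d+2)\phi_*=\Big((d+1)(r_*^2-|x'|^2)-(d-1)x_1^2,\ \ 2x_1x'\Big),\qquad r_*^2=\frac{(d-1)(d+2)}{d(d+1)}<1 .
$$

The zeros of this polynomial field on the axis $x'=0$ satisfy $x_1^2=(d+2)/d>1$. Its zero set in $\overline{B_1}$ is therefore $\mathcal C=\{x_1=0,\ |x'|=r_*\}$, and $|\phi_*|\ge c\operatorname{dist}(\cdot,\mathcal C)$ in $B_1$.

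We now modify the stress so that it vanishes on $\mathcal C$. Let $\varrho=|x'|$ and $e_\varrho=(0,x')/\varrho$. Choose a smooth function $\Phi(x_1,\varrho)$, supported in a small neighborhood of $(0,r_*)$ and equal to $-2r_*^{d-1}x_1(\varrho-r_*)$ near that point. Set

$$
\Theta=\varrho^{2-d}\big(\partial_\varrho^2\Phi\;e_1\otimes e_1-\partial_1\partial_\varrho\Phi\;e_1\odot e_\varrho+\partial_1^2\Phi\;e_\varrho\otimes e_\varrho\big).
$$

In cylindrical coordinates, the factor $\varrho^{2-d}$ cancels the Jacobian. Integration by parts in each half-plane $(x_1,\varrho)$ then gives $\int\Theta:\nabla z=0$ for every smooth $z$. Thus $G_0\Theta=0$.

On $\mathcal C$ we have $\Theta=2r_*\,e_1\odot e_\varrho=-e_1\odot\nabla\omega$. The symmetric field $\Sigma_*=e_1\odot\nabla\omega+\Theta$ is Lipschitz in $B_1$ and vanishes on $\mathcal C$, so $|\Sigma_*|\le C|\phi_*|$ in $B_1$. It also vanishes outside $B_1$. Lemma 7 provides a bounded $T_*$ with $T_*\phi_*=\Sigma_*$. ∎

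**Proposition 3.** *There exist a closed ball $D\subset\mathbb R^k$, an affine family $T_t\in C_c^\infty(B;\mathcal T)$ and $\delta_0>0$ with the following property. If $t\mapsto L_t\in\mathcal L(\mathcal X)$ is continuous on $D$ and $\|L_t-(I-G_0T_t)\|\le\delta_0$ for all $t\in D$, then $L_t$ has a nontrivial kernel for some $t\in D$.*

*Proof.* The operator $L_*=I-G_0T_*$ is a compact perturbation of the identity on $\mathcal X$. Its kernel contains $\phi_*$. Let $k\ge1$ be the dimension of this kernel and $\mathcal X_1$ its orthogonal complement. We claim that

$$
\mathcal X=\operatorname{Ran}L_*+\{G_0(T\phi_*):\ T\in L^\infty(B_1;\mathcal T)\}.
$$

Indeed, every $u\in\mathcal X$ equals $L_*u+G_0(T_*u)$, with $T_*u\in L^2(B_1;\mathrm{Sym})$. By Lemma 7, the fields $T\phi_*$ are dense in $L^2(B_1;\mathrm{Sym})$, because $\phi_*\ne0$ almost everywhere in $B_1$. So the sum is dense. It is also closed, since it contains a closed subspace of finite codimension.

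We can thus choose $T^1,\dots,T^k$ such that

$$
\Psi(t,u)=L_*u-\sum_it_i\,G_0(T^i\phi_*)
$$

is an isomorphism from $\mathbb R^k\times\mathcal X_1$ onto $\mathcal X$. Let $T_t=T_*+\sum t_iT^i$ and $D=\{|t|\le\tau\}$. For $L_t$ as in the statement, the equation $L_t(\phi_*+u)=0$ reads

$$
(t,u)=-\Psi^{-1}E_t(u),\qquad E_t(u)=-\sum_it_i\,G_0(T^iu)+(L_t-I+G_0T_t)(\phi_*+u).
$$

The map $E_t$ is affine. Its linear part has norm at most $C\tau+\delta_0$, and $\|E_t(0)\|\le C\delta_0$.

Choose $\tau$ small, and then $\delta_0$ much smaller than $\tau$. For each $t\in D$, the equation for $u$ is a fixed point problem for a contraction of $\mathcal X_1$. Its solution $u(t)$ is continuous in $t$, and $\|u(t)\|\le C\delta_0$. The equation for $t$ then asks for a fixed point of a continuous map from $D$ into the ball of radius $C\delta_0\le\tau$. Brouwer's theorem provides one. The field $\phi_*+u(t)$ is nonzero because $u(t)\perp\phi_*$.

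Finally, $\|G_0T\|_{\mathcal L(\mathcal X)}\le C\|T\|_4$. After halving $\delta_0$, we may therefore replace $T_*$ and the $T^i$ by close enough approximations in $C_c^\infty(B;\mathcal T)$. ∎

### 3.4 An upper bound for the distance to the singular points

**Proposition 4.** *There exist $\ell_0=\ell_0(\Omega)>0$ and, for every $J\ge1$, a set $\mathcal W_J\subset\mathcal V(B)$ that is bounded in $C^1$ and satisfies (17), with the following property. For all $\alpha\ge0$, $\nu>0$ and $\lambda\ge\kappa/\ell_0$, there is $w\in\mathcal W_J$ such that*

$$
y(x)=\nu\lambda\,w(\lambda x) \tag{18}
$$

*belongs to $\mathcal V\cap\mathcal S$.*

*Proof.* Take $D$, $T_t$ and $\delta_0$ from Proposition 3. Take $w_t,K_t,R_t$ from Proposition 2, with $\epsilon$ to be fixed, and let $\mathcal W_J=\{w_t:t\in D\}$. Put $\ell=\kappa/\lambda\le\ell_0$ and

$$
\Sigma_tu=T_tu+R_tu+\mu\ell^2\,x\otimes K_tu,\qquad L_t=I-G_\ell\Sigma_t .
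$$

By Lemma 9 and (14), we have $\|L_t-(I-G_0T_t)\|\le\delta_0$ when $\ell_0$ and $\epsilon$ are small. These two numbers can be chosen independently of $J$ and $\kappa$. Proposition 3 gives $t\in D$ and $u\ne0$ with $u=G_\ell\Sigma_tu$ on $B$.

Set $\phi=G_\ell\Sigma_tu+K_tu\in V(\mathcal O_\ell)$. Since $K_tu=\operatorname{div}(x\otimes K_tu)$, relation (14) gives, for every $z\in V(\mathcal O_\ell)$,

$$
a_\ell(\phi,z)=\int_B\big(T_tu+R_tu+\nabla K_tu\big):\nabla z=\int(w_t\odot\phi):\nabla z .
$$

If $\phi$ were zero, then $\|u\|_{L^2(B)}=\|K_tu\|_2\le\epsilon\|u\|_{\mathcal X}$. The equation for $u$ would give $\|u\|_{\mathcal X}\le C\epsilon\|u\|_{\mathcal X}$, with $C$ independent of $J$ and $\kappa$. This is impossible for small $\epsilon$, so $\phi\ne0$.

Since $\mathcal O_\ell=\lambda\Omega$ and $\mu\ell^2=\alpha/(\nu\lambda^2)$, the field $\phi(\lambda\,\cdot)$ solves (3) for the velocity (18) with $w=w_t$. ∎

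**Theorem 2.** *Let $s>0$, $1\le p,q\le\infty$, $\alpha\ge0$ and $\nu>0$.*

*(i) If $(s,p,q)$ is admissible, there is a singular point $y\in\mathcal V$ with*

$$
\|y\|_{B^{-s}_{p,q}}\le C\,\nu\,(1+\alpha/\nu)^{\frac12(1-s-d/p)},\qquad C=C(\Omega,s,p).
$$

*(ii) If $(s,p,q)$ is not admissible, there are singular points $y\in\mathcal V$ with arbitrarily small norm in $B^{-s}_{p,q}$.*

*Proof.* Take first $J=1$ in Proposition 4. Since $w=\operatorname{div}(x\otimes w)$, the field (18) satisfies

$$
\|\Delta_jy\|_p\le C\nu\lambda^{1-d/p}\min(1,2^j/\lambda).
$$

For $0<s<1$, summation gives $\|y\|_{B^{-s}_{p,1}}\le C\nu\lambda^{1-s-d/p}$. The choice $\lambda=\kappa/\ell_0$ proves (i). Letting $\lambda\to\infty$ proves (ii) when $1-d/p<s<1$.

In the remaining cases of (ii), either $s>2/3$, or $s=2/3$ and $q>3$. Then $B^{-2/3}_{\infty,\tilde q}\subset B^{-s}_{\infty,q}$ for some $\tilde q>3$. Moreover, for fields supported in $\overline\Omega$, the norm of $B^{-s}_{\infty,q}$ controls that of $B^{-s}_{p,q}$. We fix $\lambda=\kappa/\ell_0$ and let $J\to\infty$. By (17),

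$$
\|y\|_{B^{-s}_{p,q}}\le C\,J^{1/\tilde q-1/3}\longrightarrow0,
$$

where $C$ depends on $\alpha$ and $\nu$ but not on $J$. ∎

Theorems 1 and 2 together prove (4).

## 4 Application to the backward Euler scheme

### 4.1 Time step, uniqueness and convergence

With $\alpha=1/\delta t$, formula (4) gives the optimal restriction on the time step, up to a constant.

**Corollary 1.** *Let $s>0$. If $(s,p,q)$ is admissible, then $y\in V$ is nonsingular as soon as*

$$
(\nu\,\delta t)^{\frac12(1-s-d/p)}\,\|y\|_{B^{-s}_{p,q}}\le c\,\nu .
$$

*For every $\nu$ and $\delta t$ with $\nu\,\delta t\le1$, this becomes false when $c$ is replaced by a large constant depending only on $\Omega,s,p$. If $(s,p,q)$ is not admissible, no positive bound on $\|y\|_{B^{-s}_{p,q}}$ excludes singular points, for any time step.*

For instance, take $d=3$ and $(s,p,q)=(1/2,\infty,\infty)$. The condition becomes $\|y\|_{B^{-1/2}_{\infty,\infty}}\le c(\alpha\nu^3)^{1/4}$. Up to the constant, this is the condition $\tau_3(y)<1$ of [14], with the $H^1_0$ norm replaced by a weaker norm of negative order.

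The same threshold governs the uniqueness of small solutions.

**Corollary 2.** *Let $s>0$, $\alpha\ge0$ and $\nu>0$.*

*(i) If $(s,p,q)$ is admissible, then for all data, (1) has at most one solution $y\in V$ with $\|y\|_{B^{-s}_{p,q}}<\rho_{s,p,q}(\alpha,\nu)$.*

*(ii) Otherwise, for every $g$ and every $\epsilon>0$, there is $f\in H^{-1}(\Omega)^d$ for which (1) has two distinct solutions in $V$, both of norm at most $\epsilon$ in $B^{-s}_{p,q}$.*

*Proof.* Since $\mathcal F$ is quadratic,

$$
\mathcal F(y+\phi)-\mathcal F(y-\phi)=2D\mathcal F(y)\phi .
$$

So the midpoint of two distinct solutions is singular, which proves (i).

For (ii), take a singular point $y$ of norm at most $\epsilon/2$, and a nonzero $\phi\in\ker D\mathcal F(y)$. A non-admissible triple satisfies $s>1/2-d/p$, so $V\subset B^{-s}_{p,q}$. For small $t>0$, the fields $y\pm t\phi$ have norm at most $\epsilon$ and solve (1) with the same force. ∎

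Finally, the ball $\tau_d<1$ in [14, Propositions 6 and 7] can be replaced by a Besov ball. As in those propositions, we assume that the iterates stay in the ball.

**Corollary 3.** *Let $s>0$, let $(s,p,q)$ be admissible and let $\rho'<\rho_{s,p,q}(\alpha,\nu)$. Suppose that every iterate of (2) satisfies $\|y_k\|_{B^{-s}_{p,q}}\le\rho'$. Then the sequence is defined for all $k$ and converges in $V$ to the only solution of (1) in that ball. After finitely many steps, the residual decays quadratically.*

*Proof.* The values $E(y_k)$ do not increase. Testing $\mathcal F(y_k)$ with $y_k$ therefore bounds $\|y_k\|_V$ by a constant $C_0$. The set

$$
\{y\in V:\ \|y\|_V\le C_0,\ \|y\|_{B^{-s}_{p,q}}\le\rho'\}
$$

is compact in $L^4$ and does not meet $\mathcal S$. The map $y\mapsto D\mathcal F(y)$ is continuous for the $L^4$ norm, so the inverses $D\mathcal F(y_k)^{-1}$ are uniformly bounded.

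We now follow [14]. We have $\mathcal F(y_k-\lambda Y_k)=(1-\lambda)\mathcal F(y_k)+\lambda^2(Y_k\cdot\nabla)Y_k$. Hence a suitable fixed multiple $r_k$ of $\|\mathcal F(y_k)\|_{V'}$ satisfies

$$
r_{k+1}\le\min_{0\le\lambda\le1}\big((1-\lambda)r_k+\lambda^2r_k^2\big).
$$

Thus $r_{k+1}\le r_k-1/4$ while $r_k\ge1/2$, and $r_{k+1}\le r_k^2$ afterwards. Since $\|Y_k\|_V\le Cr_k$, the sequence converges in $V$. Its limit solves (1) and lies in the ball. Uniqueness follows from Corollary 2. ∎

### 4.2 Additional comments

**1)** Theorem 1 cannot be proved by coercivity, for any $s>0$. Take $u\in\mathcal V$ equal to $e_1$ on a small ball, and a smooth $\theta\ne0$ supported in that ball. With $\nabla^\perp=e_2\partial_1-e_1\partial_2$ and $A_0>0$, set

$$
y_N=A_0N^{-1}\nabla^\perp(\theta\sin Nx_1),\qquad z_N=u-N^{-2}\nabla^\perp(\theta\cos Nx_1).
$$

The sequence $z_N$ is bounded in $V$ and does not depend on $A_0$, while

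$$
\int(y_N\odot z_N):\nabla z_N\longrightarrow\frac{A_0}2\int\theta^2 .
$$

For large fixed $A_0$, the form $\langle D\mathcal F(y_N)z,z\rangle$ is therefore negative at $z_N$ for large $N$. Yet $y_N\to0$ in every $B^{-s}_{p,q}$ with $s>0$, so $y_N$ is nonsingular for large $N$.

**2)** For $J=1$ and $\lambda=\kappa/\ell_0$, the singular point (18) satisfies $\|\nabla y\|_2\le C\nu\kappa^{2-d/2}$. Hence $\tau_d(y)\le C(\Omega)$ whenever $\alpha\ge\nu$. In this range, the condition $\tau_d<1$ is optimal up to a constant among bounds on the $H^1_0$ norm.

**3)** In the plane, the results can be read on the stream function. Smallness of the stream function in $C^\theta(\mathbb R^2)$, $1/3<\theta<1$, excludes singular points. Smallness in $C^{1/3}$ does not.

## 5 Conclusions and perspectives

We have determined all the Besov spaces of negative order in which smallness of a velocity in $V$ guarantees that the Newton direction exists, together with the dependence of the threshold on $\nu$ and $\delta t$. The exponent $2/3$ has a simple origin. A wave of amplitude $A_0$ and frequency $N$ could create a mean stress of size $A_0^2/N$, which would stop the theory at $s=1/2$. Identity (11) removes this term. The next one has size $A_0^3/N^2$, and Section 3 shows that it is enough to make the operator singular.

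Two questions remain open. The condition $\tau_d<1$ gives uniqueness among all solutions of (1), whereas Corollary 2 gives it only inside a ball; we do not know the Besov threshold for the stronger property. Also, our examples use widely separated frequencies, and it would be useful to know how the distance to the singular points of a finite element discretization depends on the mesh size.
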